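\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qm}{q_{\min}}

\title{The optimal decay rate of sojourn times for load balancing\\ with heterogeneous schedulers in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dispatcher sends jobs to $K\ge2$ servers that differ in speed and in scheduling discipline, and wants long sojourn times to be as rare as possible. We determine the best exponential decay rate of the sojourn time tail as the load $\rho$ tends to one. Arrivals are Poisson, and job sizes are light-tailed, unbounded and unknown on arrival. Each server runs either limited processor sharing with a finite limit, which includes First Come First Served (FCFS), or one of four other disciplines: Processor Sharing (PS), Shortest Remaining Processing Time, Foreground-Background and preemptive Last Come First Served. The optimal rate is asymptotically $\kappa$ times that of a single pooled FCFS server, where $\kappa>0$ is given in closed form by the speeds of the two groups.

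The rate is attained asymptotically by a policy that empties the servers of the second group in turn. Its guarantee holds whatever work-conserving disciplines these servers use. In contrast, for exponential job sizes, one PS server suffices to limit every monotone, unbounded queue-length index policy to a decay rate $O((1-\rho)^2)$, while the optimum has order $1-\rho$. This class includes Join the Shortest Queue and Whittle's index policy for linear costs.
\end{abstract}

\textbf{keywords:} Queuing, load balancing, limited processor sharing, sojourn time tails, heavy traffic.

\section{Introduction}
We study a dispatcher that chooses the server of each job but has no control over the order in which a server treats its jobs. Ayesta, Gupta and Verloop~\cite{AGV} asked how such a dispatcher should act when the servers use different disciplines. They considered limited processor sharing (LPS-$d$), which ranges from First Come First Served (FCFS, $d=1$) to Processor Sharing (PS, $d=\infty$), and proposed Whittle's index policy. In their experiments the disciplines hardly affect the routing under linear costs, but they do under a cost that penalizes variability. This raises two questions. What is the best that a dispatcher can achieve with a given collection of schedulers? Can an index policy achieve it?

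We answer both questions for the tail of the sojourn time, in heavy traffic and for light-tailed job sizes. For this criterion the scheduler matters a great deal. In an M/M/1 queue with unit service rate and load $\rho=1-\eps$, the tail decays at exponential rate $\eps$ under FCFS. The rate is only $(1-\sqrt\rho)^2\approx\eps^2/4$ under PS, Shortest Remaining Processing Time (SRPT), Foreground-Background (FB) and preemptive Last Come First Served (LCFS), because a job can be overtaken for a whole busy period.

We show that with two or more servers the dispatcher can reduce this loss to a constant factor, and we find the best constant. Let the speeds $q_k$ sum to one. Let $\cL$ be the set of LPS servers with a finite limit, let $\cP$ be the set of the other servers, and let $Q=\sum_{k\in\cP}q_k$. The constant is
\begin{equation}\label{kappa}
\kappa=\sum_{k\in\cL}q_k+\frac1Q\sum_{j,k\in\cP,\ j<k}q_jq_k ,
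\end{equation}
where the second term is zero if $\cP$ is empty.

The idea is to unbalance the queues on purpose. A server that becomes empty has finished all its jobs, in whatever order it served them. A single heavily loaded server cannot be emptied at will, but with several servers the backlog can be held by the others for a while. The quantity $\kappa t$ is, to first order, the largest backlog that the servers can sustain while finishing every job within time $t$.

Our results are for Poisson arrivals and a fixed number of servers:
\begin{itemize}
\item We give a size-blind policy, the \emph{sawtooth policy}, whose decay rate is asymptotically at least $\kappa$ times that of a pooled FCFS server as $\eps\to0$. This holds for all light-tailed sizes and all work-conserving disciplines in $\cP$. The tail bound is uniform in time and in all sufficiently high loads (Theorem~\ref{main}(i)).
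\item We prove that $\kappa$ is optimal when the sizes are also unbounded and the servers in $\cP$ run PS, SRPT, FB or LCFS. The dispatcher may know the whole past, but not the size of the arriving job (Theorem~\ref{main}(ii)).
\item For exponential sizes and LPS servers of which at least one is PS, we prove that every monotone, unbounded queue-length index policy has decay rate $O(\eps^2)$. Such policies miss the optimum by an unbounded factor (Proposition~\ref{index}).
\end{itemize}

Section~\ref{related} reviews earlier work, and Section~\ref{model} contains the model and the main theorem. The sawtooth policy is constructed and analyzed in Section~\ref{upper}, and the matching bound is proved in Section~\ref{lower}. Section~\ref{other} treats index policies, Section~\ref{char} draws consequences, and Section~\ref{concl} lists what remains open. Three proofs are deferred to the appendix.

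\section{Related literature}\label{related}
Most work on dispatching concerns queue lengths or mean delay. Join the Shortest Queue (JSQ) is optimal for identical exponential servers~\cite{Winston}, and recent asymptotic results for unequal speeds include~\cite{BMT,LZ}. Index policies based on Whittle's relaxation~\cite{Whittle} are derived in~\cite{NM} for FCFS servers and in~\cite{AGV} for LPS servers in slotted time. JSQ with PS servers is analyzed in~\cite{GHSW}. Grosof, Scully and Harchol-Balter~\cite{GSH} show that a size-aware dispatcher adapted to SRPT servers attains the optimal mean in heavy traffic. Large deviations and tail bounds for the queue lengths under JSQ are given in~\cite{PV,JHM}.

For a single server with light-tailed sizes, FCFS has the best decay rate of the sojourn time~\cite{SR}. Under mild conditions PS~\cite{MZ}, FB~\cite{MN} and SRPT~\cite{NZ} have the decay rate of the busy period, as does LCFS. Nair, Wierman and Zwart~\cite{NWZ} determine the rate for LPS-$d$, and Yu and Scully~\cite{YS} optimize the prefactor of the tail. Tail-optimal scheduling for several servers with a central queue is studied in~\cite{YHAS} for light tails and in~\cite{SPLIT,Dyna} for heavy tails. In these papers the designer chooses the scheduler. We know of no earlier determination of the optimal decay rate when the schedulers are given, allow overtaking, and only the routing can be chosen.

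Some of our ingredients have precedents. Filling one buffer while the others drain is the mechanism of the switched arrival system of Chase, Serrano and Ramadge~\cite{CSR}. It is also the mechanism of the Persistent-Idle policy of Atar et al.~\cite{Atar}, which was designed for stability with little communication. The spacing of our emptying times is the classical staggering of deliveries with a common cycle in inventory theory~\cite{Homer}. Our workload bound uses Kingman's martingale argument~\cite{Kingman}.

\section{Model description}\label{model}
Unlike~\cite{AGV}, we work in continuous time and with general job sizes. There are $K\ge2$ servers with speeds $q_k>0$, where $\sum_kq_k=1$, and we write $\qm=\min_kq_k$. Jobs arrive as a Poisson process of rate $\rho=1-\eps\in(0,1)$. Their sizes are i.i.d.\ copies of a positive random variable $S$, independent of the arrival times, with
\[
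\E S=1,\qquad \E e^{zS}<\infty\ \text{ for some }z>0 .
\]
The system starts empty. Every job is sent to one server on arrival and stays there until it is finished.

The servers are divided into sets $\cL$ and $\cP$, either of which may be empty. A server $k\in\cL$ runs LPS-$d_k$ with $d_k<\infty$: it shares its speed equally among its $d_k$ oldest jobs, or among all its jobs if there are fewer. A server in $\cP$ runs any \emph{work-conserving} discipline, that is, it works at full speed whenever it is not empty. The four main examples are PS, SRPT, FB (which shares the server among the jobs with the least attained service) and preemptive-resume LCFS. Since $K\ge2$, we have $\kappa\in(0,1]$.

A dispatching policy is \emph{admissible} if the server of each job is a function of the arrival times so far, the sizes of the earlier jobs, and independent randomization.

Let $N_k(s)$ and $W_k(s)$ be the number of jobs and the remaining work at server $k$ at time $s$, and let $W=\sum_kW_k$. Paths are right-continuous. For an interval $J$ of length $|J|$, let $n_k(J)$ and $A_k(J)$ be the number and the total size of the jobs sent to $k$ during $J$. Their sums over $k$ are $n(J)$ and $A(J)$.

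\subsection*{Optimal control of the tail}
Let $G^+(t)$ and $G^-(t)$ be the upper and lower limits, as $\tau\to\infty$, of
\[
\frac1{\rho\tau}\,\E\big[\text{number of jobs that arrive in $[0,\tau]$ and have sojourn time greater than $t$}\big].
\]
In an ergodic system both equal the steady-state tail of the sojourn time. The \emph{decay rate} of a policy is
\[
\gamma=\liminf_{t\to\infty}-\frac1t\log G^+(t).
\]

Put $\psi(z)=\rho(\E e^{zS}-1)-z$, so that $\E e^{z(A(J)-|J|)}=e^{|J|\psi(z)}$, and define
\[
\theta=\frac{2\eps}{\E S^2}.
\]
For fixed $a>0$, Taylor expansion gives
\begin{equation}\label{psi}
\psi(a\theta)=-a(1-a)\eps\theta+O(\eps^3),\qquad\psi'(\theta)=\eps+O(\eps^2),\qquad\psi''(\theta)=O(1).
\end{equation}
The decay rate of one pooled FCFS server of speed $1$ is the positive root of $\psi$, which is asymptotic to $\theta$.

\begin{thm}\label{main}
Fix the speeds, the sets $\cL$ and $\cP$, the limits $d_k$ and the law of $S$. For every $\delta\in(0,1)$ there are constants $B,C,\eps_0>0$ such that the following holds for all $\eps<\eps_0$ and all $t\ge0$.
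\begin{enumerate}
\item[(i)] Whatever work-conserving disciplines are used in $\cP$, the sawtooth policy of Definition~\ref{saw} with $b=\lceil B/\eps\rceil$ satisfies
\[
G^+(t)\le C\,e^{-(1-\delta)\kappa\theta t}.
\]
\item[(ii)] Suppose that each server in $\cP$ runs PS, SRPT, FB or LCFS, and that $S$ is unbounded. Then every admissible policy satisfies
\[
G^-(t)\ge C^{-1}\eps^2\,e^{-(1+\delta)\kappa\theta t}.
\]
If all servers in $\cP$ run LCFS, this also holds for bounded $S$.
\end{enumerate}
\end{thm}

One policy achieves (i) for all $t$, while (ii) applies even to a policy designed for a single value of $t$. Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the fixed data and on accuracy parameters such as $\delta$, but not on $\eps$ or on time.

\section{Derivation of the sawtooth policy}\label{upper}
Suppose that every job should leave within time $L$. A server in $\cL$ can then hold about $q_kL$ units of work. A server in $\cP$ that is due to be empty in time $r_kL$ can hold $q_kr_kL$. We stagger the due dates so that these amounts always add up to at least $\kappa L$, which allows $L\approx W/\kappa$. Two difficulties remain: the workloads are not observed, and emptying a server wastes capacity.

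\subsection{The policy}
Number the servers so that $\cP=\{1,\dots,m\}$. On a circle of circumference one, give server $k\le m$ the mark $\varphi_k=(q_1+\dots+q_{k-1})/Q$.

\begin{defn}[\textbf{Sawtooth policy}]\label{saw}
Let $b\ge1$ be an integer. The dispatcher maintains the following variables.
\begin{itemize}
\item \emph{Estimates.} For $k\in\cL$ let $X_k=N_k$. For $k\in\cP$, the variable $X_k$ increases by one when a job is sent to $k$, decreases at rate $q_k$ while it is positive, and is set to zero when $k$ is empty. Let $L=(1+\sum_kX_k)/\kappa$.
\item \emph{Clock.} A hand starts at $\varphi_1$ and moves around the circle at speed $1/L$. When it reaches $\varphi_k$, it stops until server $k$ is empty. This stop, which may have length zero, is a \emph{flush} of $k$.
\item \emph{Weights.} For $k\in\cL$ let $r_k=1$. For $k\in\cP$ let $r_k$ be the distance that the hand must travel to reach $\varphi_k$. It is $0$ during a flush of $k$ and jumps to $1$ when that flush ends.
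\item \emph{Refills.} A server that is empty and not in a refill starts a \emph{refill}. The refill ends when the server has received $b$ jobs.
\end{itemize}
If the set $\mathcal R$ of servers in a refill is not empty, an arriving job goes to $k\in\mathcal R$ with probability $q_k/\sum_{j\in\mathcal R}q_j$. Otherwise it goes to a server that minimizes $X_k/(q_kr_k)$ among those with $r_k>0$.
\end{defn}

The policy observes only the queue lengths in $\cL$ and which servers in $\cP$ are empty. It is admissible, and neither its decisions nor the workloads depend on the disciplines in $\cP$.

\begin{lem}\label{weights}
At all times $\sum_kq_kr_k\ge\kappa$. If a job is sent to $k$ when no server is in a refill, then $X_k\le q_kr_kL$ just before its arrival.
\end{lem}
\begin{proof}
Let $Z=\sum_{k\in\cP}q_kr_k$. When the hand reaches $\varphi_1$, we have $Z=\sum_{k\in\cP}q_k\varphi_k$, the second term of~\eqref{kappa}. When a flush of $k$ ends, $Z$ increases by $q_k$. The hand then travels $q_k/Q$ to the next mark, and $Z$ decreases by $q_k$. So $Z$ never falls below that term. The smallest ratio $X_k/(q_kr_k)$ is therefore at most $\sum_jX_j/\sum_jq_jr_j\le L$.
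\end{proof}

\subsection{Regular paths}
The tail events of interest have probability about $e^{-\theta x}$ with $\theta$ small. We can therefore discard events of probability $e^{-cx}$, as long as $c$ does not depend on $\eps$.

Given a time $t_0\ge0$ and a scale $x\ge1$, put $h(s)=x+|s-t_0|$ and $h(J)=\sup_{s\in J}h(s)$. Let $f$ be measurable with $|f(y)|\le1+y$. A path is \emph{$\eta$-regular for $f$ at $(t_0,x)$} if, for every server $k$ and every bounded interval $J\subset[0,\infty)$,
\begin{equation}\label{regdef}
\big|n(J)-\rho|J|\big|\le\eta h(J),\qquad\Big|\sum_{i\text{ sent to $k$ during }J}\big(f(S_i)-\E f(S)\big)\Big|\le\eta h(J).
\end{equation}
Here $S_i$ is the size of job $i$. When $f$ is not mentioned, we mean $f(y)=y$. The next lemma is proved in Appendix~\ref{appreg}.

\begin{lem}\label{reg}
For each $f$ and $\eta>0$ there are $c,C>0$ such that, under any admissible policy and for all $t_0\ge0$ and $x\ge1$, the path is $\eta$-regular for $f$ at $(t_0,x)$ with probability at least $1-Ce^{-cx}$.
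\end{lem}

On an $\eta$-regular path, a job that arrives at time $a$ has size at most $1+\eta h(a)$. If also $\eps\le\eta$, then $|J|\le2h(J)$ gives
\begin{equation}\label{net}
\big|A(J)-|J|\big|\le(K+3)\eta h(J).
\end{equation}

\subsection{The total workload}
We first show that a server in a refill holds little work and wastes little capacity.

\begin{lem}\label{refill}
Let the path be $\eta$-regular at $(t_0,x)$ with $\eta\le\qm$. If server $k$ is in a refill at time $s$, or ends one at time $s$, then $W_k(s)\le b+\eta h(s)$.
\end{lem}
\begin{proof}
Suppose that $W_k(s)>0$, and let $a$ be the start of the current busy period of $k$. The refill began when $k$ was empty, so $n_k([a,s])\le b$. Hence
\[
W_k(s)=A_k([a,s])-q_k(s-a)\le b+\eta\big(h(s)+s-a\big)-q_k(s-a)\le b+\eta h(s).\qedhere
\]
\end{proof}

Call an instant \emph{slack} if all $K$ servers are in a refill. Time $0$ is slack. The \emph{capacity lost} in an interval is the integral of $\sum_kq_k\mathbf 1\{W_k=0\}$ over it. Let $I(s,t)$ be the capacity lost from time $s$ until time $t$ or the first slack instant in $[s,\infty)$, whichever comes first. Outside slack instants, a server in a refill receives work faster than it can serve it. This leads to the following bound, proved in Appendix~\ref{appidle}.

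\begin{lem}\label{idle}
There are $C_0,c>0$, depending only on the speeds and the law of $S$, with the following property. If $\eps\le\qm/2$ and $\beta:=C_0/b\le1$, then for all $s\le t$ and $y\ge\beta(t-s)$,
\[
\Prob\big(I(s,t)>y\big)\le(4K+1)e^{-cy}.
\]
\end{lem}

It follows that the total workload has nearly the same tail exponent as in the pooled system.

\begin{prop}\label{work}
For every $\delta\in(0,1)$ there are $B,C>0$ such that, with $b=\lceil B/\eps\rceil$ and $\eps$ small enough,
\[
\Prob\big(W(t_0)>x\big)\le Ce^{-(1-\delta)\theta x}\qquad\text{for all }t_0,x\ge0.
\]
\end{prop}
\begin{proof}
Let $\delta'=\delta/(K+2)$ and $B=2(K+1)C_0/\delta'$. Then $(K+1)\beta\le\delta'\eps/2$, $\beta\ge c\eps$ and $\theta b\le C$. We may assume $x\ge1/\eps$, since otherwise $\theta x$ is bounded.

For integers $j\in[0,t_0]$ put $y_j=\delta'x+\beta j$. Consider the event that, for all these $j$, the path is $\qm$-regular at $(t_0-j,y_j)$ and $I(t_0-j,t_0)\le y_j$. By Lemmas~\ref{reg} and~\ref{idle}, for small $\eps$ its complement has probability at most
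\[
\sum_{j\ge0}Ce^{-cy_j}\le C\eps^{-1}e^{-c\delta'x}\le e^{-\theta x}.
\]

On this event, let $\sigma$ be the supremum of the slack instants in $[0,t_0]$, and let $j=\lfloor t_0-\sigma\rfloor$. Lemma~\ref{refill} gives $W(\sigma)\le K(b+y_j+1)$. The capacity lost in $(\sigma,t_0]$ is at most $1+y_j$. Therefore
\[
W(t_0)\le A((\sigma,t_0])-(t_0-\sigma)+(K+1)(y_j+1)+Kb\le U+(K+1)(\delta'x+1)+Kb,
\]
where
\[
U=\sup_{0\le u\le t_0}\big\{A((t_0-u,t_0])-(1-\delta'\eps/2)u\big\}.
\]
For $z=(1-\delta')\theta$ and small $\eps$, \eqref{psi} gives $\psi(z)\le-z\delta'\eps/2$. The maximal inequality for the exponential supermartingale of the time-reversed input then yields $\Prob(U>v)\le e^{-zv}$. The claim follows, because $\theta b\le C$ and $(1-\delta')(1-(K+1)\delta')\ge1-\delta$.
\end{proof}

\subsection{From workload to sojourn times}
Fix $t_0\ge0$ and $x\ge1$. Put $s_0=\max\{0,t_0-2x/\qm\}$ and $s_1=t_0+2x/\kappa$. Let $\mathcal E$ be the event that the path is $\eta$-regular at $(t_0,x)$ and that $I(s_0+j,s_1)\le\eta x$ for all integers $j\in[0,s_1-s_0]$.

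\begin{prop}\label{path}
There are $\eta_0,C_1>0$, depending only on the speeds, the sets $\cL,\cP$ and the limits $d_k$, with the following property. Let $\eps\le\eta\le\eta_0$ and $b\le\eta x$. On the event $\mathcal E\cap\{W(t_0)\le x\}$, every job that arrives in $(t_0,t_0+1]$ has sojourn time at most $(1+C_1\eta)x/\kappa$.
\end{prop}
\begin{proof}
The constants in $O(\cdot)$ depend only on the data listed in the statement, and $\eta_0\le\qm$ is taken small in terms of them. Note that $1\le b\le\eta x$, and that $h=O(x)$ on $[s_0,s_1]$.

\emph{Step 1: the total workload is almost constant.} For $s\le s'$, inequality~\eqref{net} gives $W(s')\ge W(s)-O(\eta h([s,s']))$. For a bound in the other direction, let $s\le s'$ lie in $[s_0,s_1]$. Let $\sigma$ be the larger of $s$ and the supremum of the slack instants in $[0,s']$. By Lemma~\ref{refill}, $W(\sigma)\le W(s)+O(\eta x)$. The capacity lost in $(\sigma,s']$ is at most $1+\eta x$, so \eqref{net} gives $W(s')\le W(s)+O(\eta x)$. Consequently
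\begin{equation}\label{const}
|W(s)-W(t_0)|=O(\eta x)\ \text{ on }[s_0,s_1],\qquad W(s)\le x+O(\eta h(s))\ \text{ on }[0,s_1].
\end{equation}

\emph{Step 2: errors of the estimates.} Suppose that job $i$ joins $k\in\cL$ at time $a\le s_1$. While it waits, the server works only on earlier jobs. Afterwards it is served at rate at least $q_k/d_k$. Its sojourn time therefore satisfies
\begin{equation}\label{lps}
T_i\le\big(W_k(a)+d_kS_i\big)/q_k=O(x+\eta h(a)).
\end{equation}
If it is present at time $s\le s_1$, then $h(a)\le h(s)+T_i$, and so $h(a)=O(h(s))$. The jobs waiting at time $s$ are exactly those sent to $k$ during some interval, and at most $d_k$ others are in service. Regularity now gives
\begin{equation}\label{errL}
|X_k(s)-W_k(s)|=O(\eta h(s)),\qquad k\in\cL,\ s\le s_1.
\end{equation}

Next let $k\in\cP$ be busy at time $s$, in a busy period that started at $a$. Then
\[
X_k(s)=\sup_{a\le v\le s}\{n_k([v,s])-q_k(s-v)\},\qquad W_k(s)=\sup_{a\le v\le s}\{A_k([v,s])-q_k(s-v)\},
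\]
and hence
\begin{equation}\label{errP}
|X_k(s)-W_k(s)|\le\eta h([a,s]).
\end{equation}

\emph{Step 3: no busy period in $\cP$ is very old.} A long busy period can inflate the estimates, which slows the clock and prolongs the busy period. We show that this feedback is harmless. Assume that $\cP$ is not empty. Let $\tau_0=s_0$. Let $\tau_1\ge\tau_2\ge\cdots$ list, in reverse order, the times before $s_0$ at which a flush of server $1$ ended, followed by zeros. Put $y_i=h(\tau_i)$.

For $i\ge1$, every server in $\cP$ is empty at some time in $[\tau_{i+1},\tau_i]$. By \eqref{const}, \eqref{errL} and~\eqref{errP}, both $W$ and $L$ are therefore $O(x+\eta y_{i+1})$ on $[\tau_i,\tau_{i-1}]$. In this interval the hand makes at most one revolution and at most $m$ stops. A server receives at most $b$ jobs during its flush, namely the rest of a refill in progress. So each stop occupies time $O(x+\eta y_{i+1})$ of the interval, and so does the motion of the hand. Thus, for a constant $C_2=O(1)$,
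\[
y_i\le y_{i-1}+C_2(x+\eta y_{i+1}),\qquad i\ge1.
\]
The sequence $(y_i)$ is bounded, so some $i\ge0$ maximizes $3^{-i}y_i$. If $i=0$, then $y_i=O(x)$. If $i\ge1$, then $y_{i-1}\le y_i/3$ and $y_{i+1}\le3y_i$, which gives $y_i\le3C_2x$ when $\eta\le1/(9C_2)$. In both cases $y_2\le9y_i=O(x)$.

Every busy period in $\cP$ that meets $[s_0,s_1]$ starts at or after $\tau_2$. So \eqref{errL} and~\eqref{errP} give $|X_k-W_k|=O(\eta x)$ on $[s_0,s_1]$ for all $k$. Let $\ell>0$ be the infimum of $L$ on this interval. By~\eqref{const},
\begin{equation}\label{ell}
\ell\le L\le\ell+O(\eta x)\ \text{ on }[s_0,s_1],\qquad\ell\le x/\kappa+O(\eta x).
\end{equation}

\emph{Step 4: each workload stays below its sawtooth.} We claim that
\begin{equation}\label{cap}
W_k(s)\le q_kr_k(s)\ell+O(\eta x)\qquad\text{for all $k$ and }s\in[t_0,s_1].
\end{equation}
Suppose that $W_k(s)>0$. Server $k$ received a job in $(s_0,s]$, because either $s_0=0$ or $W_k(s_0)<2x\le q_k(t_0-s_0)$. Let $u$ be the arrival time of the last such job. Then
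\[
W_k(u)\le q_kr_k(u-)\ell+O(\eta x).
\]
This follows from Lemma~\ref{refill} if the job was part of a refill, and from Lemma~\ref{weights} and Step~3 otherwise. Now $W_k(s)=W_k(u)-q_k(s-u)$. Moreover $r_k(s)\ge r_k(u-)-(s-u)/\ell$, since the hand has speed at most $1/\ell$ and $r_k$ only jumps upwards. This proves~\eqref{cap}.

\emph{Step 5: sojourn times.} Let a job join server $k$ at time $a\in(t_0,t_0+1]$. If $k\in\cL$, then \eqref{lps} and~\eqref{cap} bound its sojourn time by $\ell+O(\eta x)$.

Let $k\in\cP$. By~\eqref{cap}, a server that is being flushed during $[t_0,s_1]$ holds $O(\eta x)$ work, and it receives at most $b$ more jobs in that flush. So each flush occupies time $O(\eta x)$ of this interval. The next end of a flush of $k$ comes after at most one revolution and $m$ flushes. By~\eqref{ell}, these occupy at most $\ell+O(\eta x)$ time units of $[a,s_1]$, which is less than $s_1-a$ for small $\eta$. Server $k$ is therefore empty within time $\ell+O(\eta x)$ after $a$, and the job has then left.

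In both cases, \eqref{ell} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Take $B$ from Proposition~\ref{work} with $\delta/2$ in place of $\delta$. Fix $\eta\le\eta_0$ with $C_1\eta\le\delta/2$, and put $x=\kappa t/(1+C_1\eta)$. If $x<b/\eta$, then $\theta t$ is bounded and the claim holds for large $C$.

Otherwise, for small $\eps$ we have $\beta(s_1-s_0)\le\eta x$. Lemmas~\ref{reg} and~\ref{idle} and a union bound give $\Prob(\mathcal E^c)\le Ce^{-cx}$. The number of arrivals in $(t_0,t_0+1]$ is independent of $W(t_0)$ and has second moment at most $2$. By Proposition~\ref{path} and the Cauchy--Schwarz inequality, the expected number of these arrivals with sojourn time above $t$ is at most
\[
\rho\,\Prob(W(t_0)>x)+\sqrt{2\,\Prob(\mathcal E^c)}\le Ce^{-(1-\delta/2)\theta x}\le Ce^{-(1-\delta)\kappa\theta t}.
\]
The bound is uniform in $t_0$, and averaging over $t_0=0,1,2,\dots$ completes the proof.
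\end{proof}

\section{A lower bound for all policies}\label{lower}
Fix $t\ge1$, and call a job \emph{late} if its sojourn time exceeds $t$. We show that on a regular path a backlog slightly above $\kappa t$ forces some job to be late.

Fix a small $\zeta\in(0,1)$. Choose $R>0$ with $\E[S\mathbf 1\{S>R\}]\le\zeta/8$, and put
\[
R'=2R/\zeta,\qquad p=\Prob(S>R')>0,\qquad\eta=p\zeta/16 .
\]
Let $t_1\ge0$, $u>t$ and $t_0=t_1+u$. Jobs that arrive after $t_1$ are \emph{new}. Let $V_k(s)$ be the remaining work of the new jobs at server $k$, and let $V=\sum_kV_k$. We use two conditions:
\begin{enumerate}
\item[(a)] No job that arrives in $(t_1,t_0+3t]$ is late.
\item[(b)] The path is $\eta$-regular at $(t_0,t)$ for the functions $y$, $y\mathbf 1\{y>R\}$ and $\mathbf 1\{y>R'\}$.
\end{enumerate}
If all servers in $\cP$ run LCFS, we instead take $\eta=\zeta/16$ and keep only the function $y$ in (b). Then $S$ need not be unbounded. We apply regularity only inside $[t_0-2t,t_0+3t]$, where $h\le4t$.

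\subsection{The backlog that the servers can hold}
Call a time $s$ \emph{low for $k$} if $V_k(s)\le2\zeta t$.

\begin{lem}\label{low}
Assume (a) and (b), and let $k\in\cP$. For every $s\in[t_0,t_0+2t]$, the interval $[s,s+t]$ contains a time that is low for $k$.
\end{lem}
\begin{proof}
We may assume that $V_k(s)>2\zeta t$. Under LCFS, consider the oldest new job at $k$ at time $s$. It leaves by time $s+t$, and $V_k=0$ when it leaves.

Now let $k$ run PS, SRPT or FB. The new jobs present at a time $v\in[t_0-t,t_0+3t]$ arrived during $[v-t,v]$. At most $2t$ jobs arrived in that interval. Those sent to $k$ with size above $R$ have total size at most $2t\cdot\zeta/8+4\eta t\le\zeta t/2$. Hence
\begin{equation}\label{many}
V_k(v)>\zeta t\quad\Longrightarrow\quad\text{server $k$ holds more than $\zeta t/(2R)$ jobs of size at most $R$ at time $v$.}
\end{equation}

Let $a$ be the supremum of $\{s-t\}\cup\{v\in[s-t,s]:V_k(v)\le\zeta t\}$. Then $V_k>\zeta t$ on $(a,s]$, and $A_k([a,s])\ge\zeta t$. Indeed, if $a>s-t$, then $V_k(a-)\le\zeta t$. If $a=s-t$, then all new jobs present at time $s$ arrived during $[a,s]$. By regularity, $n_k([a,s])\ge\zeta t/2$, and at least $p\zeta t/2-4\eta t>0$ of these jobs have size above $R'$. Pick one, with arrival time $a'\in[a,s]$. It is new, because $a\ge t_0-t>t_1$.

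Suppose that $V_k>\zeta t$ throughout $(a',a'+t]$. By~\eqref{many}, in this interval the chosen job receives at most $2R/\zeta=R'$ units of service under PS, none under SRPT, and at most $R$ under FB. It is then late, contrary to (a). So $V_k(v)\le\zeta t$ for some $v\in(a',a'+t]$. This $v$ cannot lie in $(a,s]$, and hence lies in $(s,s+t]$.
\end{proof}

\begin{prop}\label{hold}
Assume (a) and (b). Then $V(s)\le(\kappa+2K\zeta)t+1$ for some $s\in[t_0,t_0+t]$.
\end{prop}
\begin{proof}
For $k\in\cL$ and $s\in[t_0,t_0+t]$ we have $V_k(s)\le q_kt$, since this work is finished by time $s+t$. This settles the case where $\cP$ is empty.

For $k\in\cP$, let $\bar a_k$ be the supremum of its low times in $[t_0,t_0+t]$, which exist by Lemma~\ref{low}. Choose a low time $a_k\ge\bar a_k-1$ in that interval, and a low time $b_k\in[\bar a_k+1,\bar a_k+1+t]$. Then
\[
t_0\le a_k\le t_0+t<b_k,\qquad b_k-a_k\le t+2 .
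\]
For $j,k\in\cP$, put $\Delta_{jk}=a_j-a_k$ if $a_j\ge a_k$, and $\Delta_{jk}=b_j-a_k$ otherwise. Then $\Delta_{jk}\ge0$, $\Delta_{kk}=0$ and $\Delta_{jk}+\Delta_{kj}\le t+2$.

The time $a_k+\Delta_{jk}$ is low for $j$, and $V_j$ decreases at rate at most $q_j$. So $V_j(a_k)\le2\zeta t+q_j\Delta_{jk}$. Sum over all servers, and average over $k\in\cP$ with weights $q_k/Q$:
\[
\sum_{k\in\cP}\frac{q_k}{Q}V(a_k)\le t\sum_{j\in\cL}q_j+2K\zeta t+\frac1Q\sum_{j,k\in\cP,\ j<k}q_jq_k(\Delta_{jk}+\Delta_{kj})\le(\kappa+2K\zeta)t+1 .
\]
The last step uses that the second term of~\eqref{kappa} is at most $1/2$. One of the times $a_k$ therefore has the required property.
\end{proof}

\subsection{The probability of a large backlog}
\begin{proof}[Proof of Theorem~\ref{main}(ii)]
First let $t\ge C_3/\eps$, with $C_3$ a large constant and $\eps$ small. Put $x=(\kappa+3K\zeta)t$ and $u=(1+2\zeta)x/\eps>t$, and let $Y=A((t_1,t_0])-u$.

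Suppose that $Y\ge x$ and that (b) holds. By~\eqref{net}, for all $s\in[t_0,t_0+t]$,
\[
V(s)\ge A((t_1,s])-(s-t_1)\ge x-2(K+3)\eta t>(\kappa+2K\zeta)t+1 .
\]
By Proposition~\ref{hold}, condition (a) fails.

To bound $\Prob(Y\ge x)$, change the measure by the density $e^{\theta Y-u\psi(\theta)}$. By~\eqref{psi}, under the new measure $Y$ has mean $u\psi'(\theta)=(1+2\zeta+O(\eps))x$ and variance $u\psi''(\theta)\le Cx/\eps$. If $C_3$ is large, Chebyshev's inequality shows that $x\le Y\le(1+4\zeta)x$ has new probability at least $1/2$. Since $u\psi(\theta)=O(\eps^2x)$,
\[
\Prob(Y\ge x)\ge\tfrac12e^{-(1+4\zeta)\theta x+u\psi(\theta)}\ge\tfrac12e^{-(1+5\zeta)\theta x}.
\]
Condition (b) fails with probability at most $Ce^{-ct}$, which is less than half of this for small $\eps$.

So every interval $(t_1,t_1+u+3t]$ contains the arrival of a late job with probability at least $\frac14e^{-(1+5\zeta)\theta x}$. Its length is at most $Ct/\eps$. Using $1/t\ge\zeta\theta e^{-\zeta\theta t}$, we obtain
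\[
G^-(t)\ge\frac{c\eps}{t}\,e^{-(1+5\zeta)\theta x}\ge c\eps^2\exp\Big(-\big[(1+5\zeta)(\kappa+3K\zeta)+\zeta\big]\theta t\Big).
\]
For small $\zeta$ the square bracket is at most $(1+\delta)\kappa$. Finally, for $t<C_3/\eps$, monotonicity gives $G^-(t)\ge G^-(C_3/\eps)\ge c\eps^2$.
\end{proof}

\section{Other load balancing policies}\label{other}
A \emph{queue-length index policy} sends each job to a server that minimizes $g_k(N_k)$. Here each function $g_k$ is non-decreasing and unbounded, and may depend on all system parameters, including $\rho$. Ties are broken by a fixed, possibly randomized, rule. JSQ has $g_k(n)=n$, and Join the Shortest Expected Workload has $g_k(n)=n/q_k$. For exponential sizes and linear holding costs $c_kn$ with $c_k>0$, Whittle's index policy has~\cite{NM}
\[
g_k(n)=\frac{c_k}{q_k}\sum_{j=0}^n(n+1-j)\Big(\frac\rho{q_k}\Big)^j .
\]

\begin{prop}\label{index}
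Let $S$ be exponential. Suppose that server $1$ runs PS, that every other server runs LPS-$d_k$ with $d_k\le\infty$, and that $\eps<q_1$. Then every queue-length index policy has decay rate
\[
\gamma\le\log(1/\rho)-\eps=\tfrac12\eps^2+O(\eps^3).
\]
\end{prop}

The proof is in Appendix~\ref{appindex}. In this setting $\theta=\eps$, so the optimal decay rate is asymptotic to $\kappa\eps$. Every such index policy is therefore worse by a factor of order at least $1/\eps$. The reason is that it keeps all queues long during a slight overload, and an overload that lasts for time $t$ has probability $e^{-O(\eps^2t)}$.

\section{Characteristics of the optimal decay rate}\label{char}
\begin{cor}\label{rate}
Let $\eps\to0$, with suprema taken over admissible policies.
\begin{enumerate}
\item[(i)] Under the assumptions of Theorem~\ref{main}(ii), $\sup\gamma\sim\kappa\theta$.
\item[(ii)] For any $S$ as in Section~\ref{model}, with the infimum taken over all work-conserving disciplines at the $K$ servers,
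\[
\sup\inf\gamma\sim\frac12\Big(1-\sum_{k=1}^Kq_k^2\Big)\theta .
\]
\end{enumerate}
\end{cor}
\begin{proof}
Part (i) follows from Theorem~\ref{main}, since $\delta$ is arbitrary. For (ii), take $\cL$ empty, so that $\kappa=\frac12(1-\sum_kq_k^2)$. Theorem~\ref{main}(i) gives the lower bound, and Theorem~\ref{main}(ii) with LCFS at every server gives the upper bound.
\end{proof}

Consider $K$ servers of equal speed, of which $m\ge1$ run PS and the rest run FCFS. Then
\[
\kappa=1-\frac{m+1}{2K}.
\]
In the heavy-traffic decay rate, the first PS server thus costs the share of one whole server, and each further one costs half a share. For two servers, $\kappa$ equals $1$, $1/2$ or $1/4$ when none, one or both run PS. The finite limits $d_k$ do not enter the formula. By Corollary~\ref{rate}(ii), with equal speeds a dispatcher that knows nothing about the schedulers can asymptotically guarantee at least a quarter of the pooled FCFS decay rate.

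\begin{rmk}
The proof of Theorem~\ref{main}(i) bounds the tail for the arrivals of every unit time interval. Integrating over $t$ shows that, under the sawtooth policy, the long-run $r$-th moment of the sojourn time is $O(\eps^{-r})$ for each fixed $r>0$, whatever the work-conserving disciplines in $\cP$. For a single LCFS server, the second moment has order $\eps^{-3}$.
\end{rmk}

\section{Concluding remark}\label{concl}
For light-tailed sizes in heavy traffic, routing alone can give any work-conserving schedulers a sojourn time tail whose decay rate has the FCFS order. For the classical disciplines and unbounded sizes, the remaining loss is exactly the factor~\eqref{kappa}.

Our results concern the exponent of the tail as $\rho\to1$ with $K$ fixed. We have not determined the optimal rate at a fixed load or the optimal prefactor, and we have not treated the slotted model of~\cite{AGV}. It would also be interesting to know how much a dispatcher gains from seeing the size of the arriving job when the servers run PS, SRPT or FB.

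\appendix
\section{Proofs of lemmas and proposition}

\subsection{Proof of Lemma~\ref{reg}}\label{appreg}
Let $M(s)$ be one of the $K+1$ centered quantities in~\eqref{regdef}, evaluated at $J=[0,s]$. The size of a job is independent of the past and of the server chosen for it, and jobs arrive at rate at most one. For small $|z|$, both $\E e^{z(f(S)-\E f(S))}-1$ and $e^z-1-z$ lie in $[0,Cz^2]$. Hence $\exp(zM(s)-Cz^2s)$ is a supermartingale.

For $j\ge0$ let $J_j=[t_0-2^jx,t_0+2^jx]\cap[0,\infty)$, and let $v_j$ be its left endpoint. The maximal inequality, with a small fixed $z>0$ and with $-z$, gives
\[
\Prob\Big(\sup_{s\in J_j}|M(s)-M(v_j)|>\eta2^{j-2}x\Big)\le2\exp\big(-z\eta2^{j-2}x+Cz^22^{j+1}x\big)\le2e^{-c2^jx}.
\]
Since $x\ge1$, the sum over $j$ and over the $K+1$ processes is at most $Ce^{-cx}$.

Suppose that none of these events occurs and that, as holds almost surely, no job arrives at any $v_j$. Given $J$, take the least $j$ with $J\subset J_j$. Then $h(J)\ge2^{j-1}x$, and the increment of $M$ over $J$ is at most $\eta2^{j-1}x$ in absolute value. \qed

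\subsection{Proof of Lemma~\ref{idle}}\label{appidle}
Let $\sigma$ be the first slack instant in $[s,\infty)$. During $[s,\sigma)$, a server $k$ in a refill receives jobs with intensity at least
\[
\frac{\rho q_k}{1-\qm}\ge(1+\qm/2)q_k .
\]
Since $\E S=1$, there is $\alpha>0$ with $(1+\qm/2)(1-\E e^{-\alpha S})\ge\alpha$.

A server is empty only during its refills. List the refills of $k$ that end after $s$. Let $u_i$ be the later of $s$ and the start of the $i$-th one, and let $I_i$ be the capacity that $k$ loses in this refill during $[s,\sigma)$. If $u_i<\sigma$, the process
\[
\exp\big(\alpha[q_k(v-u_i)-A_k((u_i,v])]\big),\qquad v\ge u_i,
\]
stopped at the earlier of $\sigma$ and the end of the refill, is a supermartingale. By the reflection formula for the workload, $I_i$ is at most the supremum of the square bracket up to that time. So, given the history up to $u_i$, the event $I_i>v$ has probability at most $e^{-\alpha v}$. It follows that $\E e^{\alpha(I_1+\dots+I_j)/2}\le2^j$ for every $j$.

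Take $C_0=9K/\alpha$. Since $t-s\le y/\beta$ and $\beta\le1$,
\[
\Prob\big(n((s,t])>3y/\beta\big)\le e^{(e-1)(t-s)-3y/\beta}\le e^{-y}.
\]
Outside this event, at most $j=2+\lfloor3y/C_0\rfloor$ refills of $k$ meet $(s,t]$, because each refill contained in $(s,t]$ uses $b=C_0/\beta$ arrivals. Finally,
\[
\Prob(I_1+\dots+I_j>y/K)\le4\cdot2^{3y/C_0}e^{-\alpha y/(2K)}\le4e^{-\alpha y/(4K)}.
\]
A union bound over $k$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{index}}\label{appindex}
Tag a job sent to server $1$, let $T$ be its sojourn time, and measure time from its arrival. Consider the Markov chain of queue lengths in which this job never leaves. In it, server $1$ completes jobs at rate $q_1(N_1-1)/N_1$, and every other busy server $k$ completes jobs at rate $q_k$. In the real system the tagged job leaves at rate $q_1/N_1$. So, for any initial state,
\[
\Prob(T>t)=\E_\rho\exp\Big(-\int_0^t\frac{q_1}{N_1(s)}\,ds\Big),
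\]
where $\E_\lambda$ refers to this chain with arrival rate $\lambda$ and unchanged functions $g_k$. Change the arrival rate to $\lambda>1$. Jensen's inequality gives
\begin{equation}\label{jensen}
\log\Prob(T>t)\ge-t\Big(\lambda\log\frac\lambda\rho-\lambda+\rho\Big)-\int_0^t\E_\lambda\frac1{N_1(s)}\,ds .
\end{equation}
We show that the last integral is $o(t)$, uniformly in the initial state.

Fix a level $v\ge g_1(0)$. Let $H_k$ be the number of integers $n\ge0$ with $g_k(n)\le v$, and put $H=\sum_kH_k$ and $D=\sum_k(H_k-N_k)^+$. While $D>0$, every arrival decreases $D$ by one. Departures increase $D$ at rate at most one. This rate is at most $1-\qm$ when $\sum_kN_k>H$, since then $N_k>H_k$ for some $k$. The drift of $D^2$ is therefore at most $\lambda+1-2\qm D\,\mathbf 1\{\sum_kN_k>H\}$. As $D\le H$,
\[
2\qm\int_0^t\E_\lambda D(s)\,ds\le H^2+(\lambda+1)t+2\qm H\int_0^\infty\Prob_\lambda\Big(\sum_kN_k(s)\le H\Big)ds .
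\]
The last integral is bounded uniformly in the initial state, because $\sum_kN_k$ dominates a random walk that starts at zero and has drift $\lambda-1>0$. Also $N_1(1+D)\ge N_1+D\ge H_1$. Hence, uniformly in the initial state,
\[
\limsup_{t\to\infty}\frac1t\int_0^t\E_\lambda\frac1{N_1(s)}\,ds\le\frac1{H_1}\Big(1+\frac{\lambda+1}{2\qm}\Big).
\]
The right-hand side tends to zero as $v\to\infty$. Letting $\lambda\downarrow1$ in~\eqref{jensen}, we find that each job sent to server $1$ stays longer than $t$ with conditional probability at least
\[
p(t)=\exp\big(-(\log(1/\rho)-\eps+o(1))\,t\big).
\]

Let $\nu$ be the expected number of jobs sent to server $1$ during $[0,\tau]$. The expected number of jobs that the other servers complete by time $\tau+t$ is at most $(1-q_1)(\tau+t)$. So the expected number of arrivals in $[0,\tau]$ that stay longer than $t$ is at least
\[
p(t)\nu+\big(\rho\tau-\nu-(1-q_1)(\tau+t)\big)^+\ge p(t)\big(\rho\tau-(1-q_1)(\tau+t)\big).
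\]
Thus $G^+(t)\ge G^-(t)\ge(q_1-\eps)p(t)$, which proves the proposition. \qed

\end{document}
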